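\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\dirfix}{\mathsf{DirFix}}
\newcommand{\fix}{\mathsf{Fix}}
\newcommand{\ufix}{\mathsf{UFix}}
\newcommand{\udirbnd}{\mathsf{UDirBnd}}
\newcommand{\dirbnd}{\mathsf{DirBnd}}
\newcommand{\ubnd}{\mathsf{UBnd}}
\newcommand{\bnd}{\mathsf{Bnd}}

\title{One Observer for Fixed Window Mean-Payoff Games\\ with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed window mean-payoff objective requires every deficit to be made up within a given number of steps. Hunter, P\'erez and Raskin proved that games with partial observation are $\EXP$-complete for three such objectives. They assume that the window size is polynomially bounded and, for the two prefix-independent objectives, that weights are written in unary. Their proof has a separate construction for each objective and relies on the determinization theorem for B\"uchi automata. We give one short argument for all three upper bounds, which takes for granted only K\"onig's lemma and an algorithm for parity games. It keeps the bound on the window size, but allows binary weights throughout. We also shorten their proof that the bounded window objectives are undecidable.
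\end{abstract}

\section{Introduction}

In a \emph{mean-payoff game}~\cite{em79}, Eve and Adam build an infinite path in a weighted graph, and Eve wants its long-run average weight to be non-negative. Under \emph{partial observation}, Eve learns only which of several classes contains the current state. Whether she can win is then undecidable~\cite{ddgrt10}.

\emph{Window mean-payoff objectives}~\cite{cdrr15} replace the long-run average by a deadline: a sum of weights started at any position must become non-negative within $\ell$ steps. Hunter, P\'erez and Raskin~\cite{hpr15} showed that a fixed deadline restores decidability. They consider three objectives. In $\dirfix$ no deadline may be missed. In $\fix$ each path that fits Eve's observations may miss finitely many. In $\ufix$ all these paths must stop missing deadlines by a common time. For polynomially bounded $\ell$, their main result is that $\dirfix$ games are $\EXP$-complete, and that so are $\fix$ and $\ufix$ games with unary weights~\cite[Theorems 3, 5, 6 and Corollaries 1, 2]{hpr15}.

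Their proof has three parts. For $\dirfix$ it builds a safety game whose positions are tables of weights. For $\fix$ it builds a B\"uchi automaton with a weight counter. For $\ufix$ it proves a lemma on merging paths and builds a second automaton, which follows two paths and is fed by a transducer. Both automata are then determinized by the results of Safra and Piterman~\cite{safra88,piterman07}. We simplify this as follows.

\begin{itemize}
\item First, we unfold a play into a graph in which a missed deadline is a single edge. No sum of weights has to be stored. As a result, all three problems are in $\EXP$ even with binary weights, for polynomially bounded $\ell$ (Theorem~\ref{thm:main}).
\item Second, we turn the three objectives into one question: does some path of this graph have infinitely many marked edges? Only the marking depends on the objective (Lemma~\ref{lem:marks}). A list of numbers that are repeatedly rounded up answers the question, and we verify this directly in two paragraphs (Lemma~\ref{lem:observer}). Both lemmas rest on the same pigeonhole remark.
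\item Finally, when the window size is not given but existentially quantified, we reprove undecidability~\cite[Theorem 2]{hpr15} with one gadget instead of three (Theorem~\ref{thm:undec}).
\end{itemize}
We neither use nor reprove the other two theorems of~\cite{hpr15}, on finite-memory mean-payoff strategies and on antichains.

The list is not a new construction. It adapts to our graph the version of Muller--Schupp determinization~\cite{ms95} due to L\"oding and Pirogov~\cite[Section 3]{lp19}. Its entries are the \emph{profiles} of Fogarty, Kupferman, Vardi and Wilke~\cite{fkvw13}, read as binary fractions, and the pigeonhole remark stands in for their bound on the number of infinite branches of a profile tree. Reading priorities off list positions is standard~\cite{piterman07,ekrs17}. What we add to this part is a short correctness proof by limits of real numbers, which needs no profile trees or Safra trees. The graph is a run DAG in the sense of~\cite{kv01} with extra edges, and the marking for $\ufix$ is inspired by the merging lemma~\cite[Lemma 9]{hpr15}.

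\section{Preliminaries}

\paragraph*{Weighted game arenas.}
An \emph{arena} $G=\langle Q,q_I,\Sigma,\Delta,w,\Obs\rangle$ has finite sets $Q$ of states and $\Sigma$ of actions, an initial state $q_I$, transitions $\Delta\subseteq Q\times\Sigma\times Q$ with weights $w:\Delta\to\mathbb Z$, and a partition $\Obs$ of $Q$ into observations. Every state has a successor under every action. The arena is \emph{blind} if it has only one observation.\footnote{In~\cite{hpr15}, $\{q_I\}$ is also asked to be an observation. One can arrange this by adding a visible initial state that leads to $q_I$ with weight $0$ under every action. The winner does not change for any objective below.} Its size $|G|$ is measured with weights in binary.

\paragraph*{Plays and strategies.}
A \emph{concrete path} is a sequence $q_0\sigma_0q_1\sigma_1\dots$ of consecutive transitions. If it is finite, its weight is the sum of their weights. It is a \emph{concretization} of the finite or infinite sequence $o_0\sigma_0o_1\sigma_1\dots$ of observations and actions if $q_0=q_I$ and $q_t\in o_t$ for all $t$. A \emph{play} is an infinite such sequence that has a concretization. By K\"onig's lemma, it suffices that each finite prefix has one.

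A \emph{strategy} for Eve chooses $\sigma_t$ as a function of $o_0\sigma_0\dots o_t$. An \emph{objective} is a set of plays. Eve \emph{wins} it if she has a strategy all of whose plays belong to it.

\paragraph*{Known results.}
We use three results that are also used in~\cite{hpr15}. The upper bounds need only the first.
\begin{enumerate}
\item[(K1)] Consider a game of perfect information on a graph of size $N$ whose edges carry priorities in $\{1,\dots,d\}$. Eve wins a play if the least priority seen infinitely often is odd. The winner of this \emph{parity game} can be computed in time $N^{O(d)}$~\cite{jurdzinski00}.
\item[(K2)] Given an arena without weights and a set $U$ of states, it is $\EXP$-hard to decide whether Eve can ensure that no concretization of the play visits $U$~\cite{bd08,cd10}.
\item[(K3)] Given a non-deterministic finite automaton with integer weights on its transitions, and an integer $\nu$, it is undecidable whether every finite word has an accepting run of weight less than $\nu$~\cite{abk11}.
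\end{enumerate}

\section{Window Mean-payoff Objectives}

Let $\ell\ge1$ be the window size. An \emph{$\ell$-violation} is a concrete path of $\ell$ transitions in which every non-empty prefix has negative weight. We take the threshold to be $0$, since a threshold $a/b$ with $b>0$ is handled by replacing $w$ with $bw-a$. The \emph{fixed window} objectives are defined as follows. A play belongs to
\begin{itemize}
\item $\dirfix(\ell)$ if no concretization contains an $\ell$-violation;
\item $\ufix(\ell)$ if, for some $i$, no concretization contains an $\ell$-violation starting at position $i$ or later;
\item $\fix(\ell)$ if each concretization contains $\ell$-violations at only finitely many positions.
\end{itemize}
There are four \emph{bounded window} objectives. Two are $\udirbnd=\bigcup_\ell\dirfix(\ell)$ and $\ubnd=\bigcup_\ell\ufix(\ell)$. The other two, $\dirbnd$ and $\bnd$, are defined like $\dirfix$ and $\fix$, except that each concretization may have its own $\ell$. By definition $\dirfix(\ell)\subseteq\ufix(\ell)\subseteq\fix(\ell)$, and every bounded window objective lies between $\udirbnd$ and $\bnd$.

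\begin{theorem}\label{thm:main}
Given an arena $G$ with binary weights and $\ell\ge1$, one can decide in time $2^{\poly(|G|,\ell)}$ whether Eve wins $\dirfix(\ell)$, whether she wins $\fix(\ell)$, and whether she wins $\ufix(\ell)$. If $\ell$ is polynomially bounded in $|G|$, or written in unary, the three problems are $\EXP$-complete.
\end{theorem}

Hardness is Lemma~\ref{lem:hard}. The upper bounds are Propositions~\ref{pro:fix} and~\ref{pro:ufix}.

\subsection{Lower bounds}

The following reduction is that of~\cite[Lemma 1]{hpr15}. We include it for completeness.

\begin{lemma}\label{lem:hard}
For each fixed $\ell$, the three problems are $\EXP$-hard, even with weights in $\{-1,0\}$.
\end{lemma}
\begin{proof}
Take an instance of (K2). Replace the transitions leaving each state of $U$ by self-loops, which does not change the winner. Give these loops weight $-1$ and all other transitions weight $0$. A concretization that avoids $U$ has no violation, and one that visits $U$ has infinitely many. So all three objectives coincide with avoiding $U$.
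\end{proof}

The next result is independent of the rest of the paper and is proved in Appendix~\ref{app:undec}.

\begin{theorem}\label{thm:undec}
For each of the four bounded window objectives, it is undecidable whether Eve wins it in a given blind arena.
\end{theorem}

\section{Solving $\fix$ games}\label{sec:fix}

Fix $G$ and $\ell$, and put $m=\ell|Q|$. As in~\cite{cd10,hpr15}, we look for an \emph{observer}: a deterministic machine that reads a play and emits priorities that identify its winner. We first describe the observer with unbounded memory, and then check that polynomially many bits suffice.

\paragraph*{The unfolding of a play.}
Let $\psi=o_0\sigma_0o_1\dots$ be a play. Its \emph{unfolding} has a node $(q,t)$, of \emph{time} $t$, whenever some concretization of $o_0\sigma_0\dots o_t$ ends in $q$. Nodes are joined by two kinds of edges:
\begin{itemize}
\item a \emph{short edge} from $(p,t)$ to $(q,t+1)$ if $(p,\sigma_t,q)\in\Delta$;
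\item a \emph{long edge} from $(p,t)$ to $(q,t+\ell)$ if some sequence of $\ell$ short edges from the first node to the second forms an $\ell$-violation.
\end{itemize}
If $\ell=1$, parallel short and long edges are kept distinct. The time of an edge is that of its target. Paths in the unfolding always start at the root $(q_I,0)$, and a \emph{branch} is an infinite path.

The concretizations of $\psi$ are the branches made of short edges. All other branches arise from these by replacing non-overlapping violations with long edges. Among infinitely many violations on a concretization one can choose infinitely many that do not overlap. Hence
\begin{equation}\label{eq:fix}
\psi\notin\fix(\ell)\iff\text{some branch has infinitely many long edges.}
\end{equation}

The \emph{frontier} $F_t$ is the set of nodes whose time lies in $(t-\ell,t]$. It has at most $m$ elements. Edges span at most $\ell$ steps, so $F_t$ contains the source of every edge of time $t+1$. For the same reason, it contains the last node of time at most $t$ on every branch.

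Let $f$ be a real function on the nodes. Call a number \emph{persistent} for $f$ if it belongs to $f(F_t)$ for all large $t$. Any $m+1$ persistent numbers would eventually lie in a single set $f(F_t)$, which is too small. This is the pigeonhole remark:
\begin{equation}\label{eq:pers}
\text{every function on the nodes has at most $m$ persistent numbers.}
\end{equation}

\paragraph*{The observer.}
Suppose that some edges are \emph{marked}. For $\fix$ we will mark the long edges, but for now the marking is arbitrary. The \emph{value} of a finite path is $\sum 2^{-t}$, where $t$ ranges over the times of its marked edges. Let $v(y)\in[0,1)$ be the largest value of a path to the node $y$, and let $V_t=v(F_t)$. Then $v$ never decreases along an edge, and it strictly increases along a marked edge.

The observer does not know which branch to follow, so it follows values instead. It keeps a list $L_t$ in which each element of $V_t$ occurs once, starting from $L_0=(0)$. It obtains $L_{t+1}$ from $L_t$ in three steps.
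\begin{enumerate}
\item \emph{Round up} each entry $a$ to the least element of $V_{t+1}$ that is at least $a$. The entry is \emph{raised} if this increases it.
\item \emph{Delete} the entries for which no such element exists, and those that now equal an earlier entry.
\item \emph{Append} the missing elements of $V_{t+1}$ in increasing order.
\end{enumerate}
Numbering the entries of $L_t$ from $1$, it emits the priority
\[
c_t=\min\bigl(\{2i-1 : \text{entry $i$ is deleted}\}\cup\{2i : \text{entry $i$ is raised}\}\cup\{2m+1\}\bigr).
\]

\begin{lemma}\label{lem:observer}
Some branch has infinitely many marked edges if and only if $\liminf_t c_t$ is even.
\end{lemma}
\begin{proof}
($\Rightarrow$) Take such a branch, and let $u_t\in V_t$ be the value of $v$ at its last node of time at most $t$. The sequence $(u_t)$ is non-decreasing and not eventually constant, so it stays strictly below its limit $z$. By~\eqref{eq:pers}, there is an $s$ such that $[u_s,z)$ contains no persistent number of $v$. Put $a_s=u_s$, and for $t\ge s$ let $a_{t+1}$ be $a_t$ rounded up into $V_{t+1}$. By induction, $a_t$ exists and $a_t\le u_t$. Thus $(a_t)$ remains in $[u_s,z)$, so it cannot be eventually constant, and it is raised infinitely often. The position of $a_t$ in $L_t$ never increases, and it decreases whenever an entry at or before that position is deleted. It therefore settles at some $i$, after which the priorities $1,3,\dots,2i-1$ no longer occur. Since $c_t\le2i$ infinitely often, $\liminf_t c_t$ is even.

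($\Leftarrow$) Let $\liminf_t c_t=2i$. From some time on, none of the first $i$ entries is deleted, and entry $i$ is raised infinitely often. From then on the $i$-th entries $a_t$ of the lists $L_t$ are non-decreasing and stay strictly below their limit $z$. Choose a path $\pi_t$ of value $a_t$ that ends in $F_t$. The lengths of these paths tend to infinity. By K\"onig's lemma, there is a branch each of whose prefixes is a prefix of infinitely many $\pi_t$. Suppose that this branch has finitely many marked edges, so that all its long enough prefixes have the same value $a$. If such a prefix ends at time $s$, its extensions have values in $[a,a+2^{-s}]$. Infinitely many $a_t$ lie in this interval, so $a<z\le a+2^{-s}$. This is impossible for large $s$.
\end{proof}

\paragraph*{Finite memory.}
The observer only ever compares values. Define its \emph{summary} at time $t$ to consist of
\begin{itemize}
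\item the set $F_t$, with times counted backwards from $t$, and the last $\min(t,\ell-1)$ actions;
\item the truth value of $v(x)\le v(y)$, for all $x,y\in F_t$;
\item the position of $v(x)$ in $L_t$, for all $x\in F_t$.
\end{itemize}
A summary has $O(m^2+\ell\log|\Sigma|)$ bits.

\begin{lemma}\label{lem:summary}
From the summary at time $t$ and the pair $(\sigma_t,o_{t+1})$, one can compute the nodes and edges of time $t+1$. Knowing also which of these edges are marked, one can compute $c_t$ and the next summary. Both computations take time $|Q|^{\ell+1}\cdot\poly(|G|,\ell)$.
\end{lemma}
\begin{proof}
The new nodes and short edges are read off from $\Delta$. To find the new long edges, test each of the at most $|Q|^{\ell+1}$ sequences of nodes of times $t+1-\ell,\dots,t+1$ for being a violation. This is the only use of the weights.

For a new node $y$, the number $v(y)$ is the maximum of $v(x)+b\,2^{-t-1}$ over the edges $x\to y$, where $b=1$ if the edge is marked and $b=0$ otherwise. For $x\in F_t$, the number $v(x)$ is a multiple of $2^{-t}$. So numbers of the form $v(x)+b\,2^{-t-1}$ compare as the pairs $(v(x),b)$ do lexicographically. This gives all comparisons between values of $v$ on $F_t\cup F_{t+1}$, and the three steps of the list update need nothing else.
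\end{proof}

\begin{proposition}\label{pro:fix}
Whether Eve wins $\fix(\ell)$ can be decided in time $2^{\poly(|G|,\ell)}$.
\end{proposition}
\begin{proof}
Mark the long edges. Consider the following parity game, which starts at the summary of time $0$. In each round Eve chooses an action, and Adam chooses an observation that yields at least one new node. The game then moves to the next summary, with priority $c_t$. The infinite sequences of choices are exactly the plays of $G$, so Eve has the same strategies in both games. By~\eqref{eq:fix} and Lemma~\ref{lem:observer}, a play is in $\fix(\ell)$ exactly when $\liminf_t c_t$ is odd. Hence both games have the same winner. The parity game has size $2^{\poly(|G|,\ell)}$ and $2m+1$ priorities. We build its reachable part by Lemma~\ref{lem:summary} and solve it by (K1).
\end{proof}

\section{Solving $\dirfix$ and $\ufix$ games}

Only the marking has to change. For a node $y$, let $\tau(y)$ be the latest time of a long edge on any path to $y$, or $0$ if there is no such edge. The function $\tau$ never decreases along an edge. We mark an edge $x\to y$
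\[
\text{for $\dirfix(\ell)$ if }\ \tau(y)>0,\qquad\qquad\text{for $\ufix(\ell)$ if }\ \tau(y)>\tau(x).
\]

\begin{lemma}\label{lem:marks}
In both cases, $\psi$ is outside the objective if and only if some branch has infinitely many marked edges.
\end{lemma}
\begin{proof}
Let $T$ be the set of times of the long edges that lie on branches. These are the times at which a violation ends on some concretization of $\psi$. So $\psi\in\dirfix(\ell)$ if and only if $T$ is empty, and $\psi\in\ufix(\ell)$ if and only if $T$ is finite. The set $T$ is also the set of non-zero values that $\tau$ takes on branches. Indeed, $\tau$ equals $t$ at the target of a long edge of time $t$, and any path to a node of a branch can be continued along that branch. As $\tau$ never decreases, the claim for $\dirfix$ follows.

For $\ufix$, a branch with infinitely many marked edges makes $T$ infinite. If there is no such branch, then $\tau$ is eventually constant along each branch. That constant is persistent for $\tau$, because a branch meets every frontier. By~\eqref{eq:pers} there are finitely many such constants, and the largest of them bounds $T$.
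\end{proof}

\begin{example}
Take $\ell=1$ and the blind one-action arena of~\cite[Figure 2]{hpr15}. It has an initial state $p$, a state $q$, loops of weight $0$ on both, and a transition of weight $-1$ from $p$ to $q$. Let $t\ge1$. With the marking for $\fix$ we get $L_t=(0,\frac12)$ and $c_t=5$, so Eve wins. For $\ufix$ we have $\tau(q,t)=t$, and every edge into $(q,t)$ is marked. Then $L_t=(0,1-2^{-t})$ and $c_t=4$, so she loses.
\end{example}

\begin{proposition}\label{pro:ufix}
Whether Eve wins $\dirfix(\ell)$, and whether she wins $\ufix(\ell)$, can be decided in time $2^{\poly(|G|,\ell)}$.
\end{proposition}
\begin{proof}
Add to the summary the truth values of $\tau(x)>0$ and $\tau(x)\le\tau(y)$ for all $x,y\in F_t$. This costs $O(m^2)$ bits. Let $y$ be a node of time $t+1$. If a long edge enters $y$, then $\tau(y)=t+1$, which exceeds every value of $\tau$ on $F_t$. Otherwise $\tau(y)$ is the maximum of $\tau(x)$ over the edges $x\to y$. So the added truth values can be extended to $F_t\cup F_{t+1}$, and they determine which new edges are marked. The proof of Proposition~\ref{pro:fix} now applies, with Lemma~\ref{lem:marks} in place of~\eqref{eq:fix}.
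\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Proof of Theorem~\ref{thm:undec}}\label{app:undec}

As in~\cite{hpr15}, we reduce from (K3) and let Eve spell words separated by a new letter $\#$. The original reduction has a gadget that forces these words to have bounded length. The following remark makes it unnecessary. \emph{If an infinite concrete path has finitely many $\ell$-violations, then the weights of its prefixes are bounded below.} Indeed, after the last violation the path can be cut into consecutive pieces of non-negative weight, each with at most $\ell$ transitions.

\begin{proof}
Let $\mathcal N$ and $\nu$ be an instance of (K3) over an alphabet $A$. We build a blind arena with actions $A\cup\{\#\}$. Its states are those of $\mathcal N$ and three new states $q_I$, $d$ and $e$. Its transitions are:
\begin{itemize}
\item from $q_I$ to each initial state of $\mathcal N$, on every action, with weight $0$;
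\item the transitions of $\mathcal N$, with their weights doubled;
\item from $d$ and from each state of $\mathcal N$ to $d$, on every letter of $A$, with weight $-1$;
\item from each final state to each initial state of $\mathcal N$, on $\#$, with weight $1-2\nu$;
\item from $d$ and from each non-final state of $\mathcal N$ to $e$, on $\#$, with weight $1$;
\item from $e$ to itself, on every action, with weight $1$.
\end{itemize}
A strategy for Eve is an infinite word, whose first letter is irrelevant. An accepting run of weight $r$ on $x\in A^*$ lets the block $x\#$ be read with weight $2(r-\nu)+1$. This is at most $-1$ if $r<\nu$, and at least $1$ otherwise.

Suppose that every word has an accepting run of weight less than $\nu$, and let Eve play any word. After its first letter, read each block $x\#$ with weight at most $-1$. If an infinite suffix without $\#$ remains, move to $d$ and stay there. The prefix weights of this concretization are unbounded below. By the remark, Eve does not win $\bnd$.

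Suppose instead that some word $x$ has no accepting run of weight less than $\nu$. Let Eve play $\#(x\#)^\omega$. In any concretization, every block $x\#$ has weight at least $1$, except possibly the single block that enters $e$. Let $b=|x|+1$, and let $W$ be the largest absolute value of a weight in the arena. Any $\ell$ consecutive transitions consist of whole blocks of weight at least $1$ and at most $3b$ other transitions. Their total weight is therefore at least $\ell/b-3-3bW$, which is $0$ for $\ell=3b(1+bW)$. For this $\ell$ no concretization has an $\ell$-violation, so Eve wins $\udirbnd$.

Every bounded window objective lies between $\udirbnd$ and $\bnd$, so the reduction applies to all four.
\end{proof}

\end{document}
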